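# Network Inference from a Few Late Snapshots of Consensus Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many snapshots of consensus dynamics are needed to infer a weighted network if the snapshots may be taken late. The initial conditions, observation times, diffusion rates and edges are all unknown. We show that rigidity theory gives the answer to within three. Let $\rho$ be the least dimension in which a generic framework on the graph has no equilibrium stress. Suppose that the graph is connected and has at least $2\rho+6$ nodes, none adjacent to all the others. Then, for almost all weights, $\rho+3$ snapshots recover the edges exactly and the weights up to scale, with an error that decays exponentially in the diffusion time. In particular, six snapshots suffice for such planar networks, however large. With fewer than $\rho$ snapshots, no estimator is stable under small errors, even if the edges and the dynamics are known.

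## I. Introduction

A consensus process forgets its initial condition at different speeds along different eigenvectors of the graph Laplacian. Snapshots of the process therefore carry information about the network. A standard way to use it is to estimate a covariance matrix and then look for a sparse graph with the same eigenvectors [2]–[4]. Zhu, Schaub, Jadbabaie and Segarra [1] extended this approach to snapshots that each have their own unknown duration and diffusion rates. They proved that the sample covariance reveals all the eigenvectors, in order, as the number $M$ of snapshots tends to infinity.

In that analysis the observation times are a nuisance. Here we fix $M$ and let the dynamics run longer. *How many snapshots are needed if one is willing to wait?*

For small $M$ the sample covariance is highly singular, and all the snapshots approach consensus. Nevertheless, their deviations from consensus reveal the first $M$ eigenvectors with exponential accuracy, whatever the rates are. The question is then how many eigenvectors determine a Laplacian when its eigenvalues and edges are unknown. Each eigenvector equation is a balance of forces in the spectral drawing of the graph, which leads to rigidity theory. The main obstacle is that spectral drawings are in general far from generic, so generic rigidity results do not apply to them directly.

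*Contributions:* For almost all weights, we prove the following.

1. On every connected graph and in every dimension, the spectral drawing has the generic number of stresses (Theorem 1).
2. If $N\ge 2\rho+6$, where $N$ is the number of nodes, then $\rho+2$ eigenvectors determine the weights on a known edge set up to scale (Theorem 2).
3. If moreover no node is adjacent to all the others, then $\rho+3$ late snapshots determine the edges as well. The estimator has no tuning parameters (Theorems 3 and 4).
4. Stable recovery needs at least $\rho$ snapshots. A counting bound holds even for exact data (Theorem 5).

To our knowledge, no earlier result recovers a generically weighted network in the model of [1] from a number of snapshots that does not grow with its size.

*Paper outline:* Sections II and III give the background and the problems. Sections IV and V treat known and unknown edge sets. Section VI contains the lower bounds, and Section VII concludes. Three algebraic lemmas are proved in the appendices.

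*Notation:* We write $n=N-1$ and $\mathbf 1_A$ for the indicator vector of $A$. The orthogonal projector onto $\mathcal X=\mathbf 1^\perp$ is $\Pi$. The set of neighbors of $x$ in $G$ is $N_G(x)$. A dagger denotes the pseudo-inverse, and $O_P$ denotes order in probability.

## II. Preliminaries

### A. Laplacians and stresses

Let $G$ be a connected graph with edge set $E$. For $e=xy$ put $b_e=\mathbf 1_x-\mathbf 1_y$, and define
$$L(w)=\sum_{e\in E}w_eb_eb_e^\top,\qquad \mathcal W_G=\{L(w):w\in\mathbb R^E\}.$$
Elements of $\mathcal W_G$ may have weights of either sign, and we regard them as operators on $\mathcal X$. The true Laplacian $L$ has positive weights. Its eigenvalues on $\mathcal X$ are $\lambda_1<\dots<\lambda_n$, with unit eigenvectors $v_k$ and projectors $P_k=v_kv_k^\top$. They are distinct for almost all weights by Lemma 2.

Vectors $p_1,\dots,p_d\in\mathcal X$ are the coordinates of a drawing of $G$ in $\mathbb R^d$. A *stress* of the drawing is an $\Omega\in\mathcal W_G$ with $\Omega p_k=0$ for all $k$. Let $s_d(G)$ be the least dimension of the stress space over all drawings. It is attained on a dense open set, and it equals $|E|$ minus the rank of $G$ in the generic $d$-dimensional rigidity matroid. Put
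$$\rho=\min\{d:s_d(G)=0\}.$$
Trees have $\rho=1$, $d$-degenerate graphs have $\rho\le d$, and planar graphs have $\rho\le3$ [9]. Maxwell's count gives
$$|E|\le \rho N-\tbinom{\rho+1}{2}=\tbinom N2-\tbinom{N-\rho}2.\tag{1}$$

For a space $\mathcal W$ of symmetric operators, let
$$\mathcal F_d(\mathcal W)=\{\Omega\in\mathcal W:\ v_1,\dots,v_d\text{ are eigenvectors of }\Omega\},\qquad \mathcal F_d=\mathcal F_d(\mathcal W_G).$$
We write $\gamma_k$ for the eigenvalue of $\Omega$ on $v_k$. When $L$ moves in the direction $W\in\mathcal W_G$, we have $\dot v_k=-(L-\lambda_k)^\dagger Wv_k$. Thus $\mathcal F_d$ is the kernel of $W\mapsto(\dot v_1,\dots,\dot v_d)$.

### B. Generic weights

A vector is *generic* if its entries are algebraically independent over $\mathbb Q$. Almost every vector is generic. We use the following standard facts about semialgebraic sets defined over $\mathbb Q$ [10].

- If such a set contains a generic point, it contains a neighborhood of that point. Hence ranks and eigenvalue multiplicities are constant near a generic point, and semialgebraic functions over $\mathbb Q$ are analytic there.
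- A point of such a set $Z$ has transcendence degree at most $\dim Z$.
- If $Z\ne\emptyset$, then $\dim(\overline Z\setminus Z)<\dim Z$.

By Lemma 2, for generic $w$ every permutation of the $\lambda_k$ extends to an automorphism of $\mathbb Q(w,\lambda_1,\dots,\lambda_n)$ that fixes $w$. This automorphism permutes the $P_k$ in the same way. So any statement about linear systems with coefficients rational in $w$ and the $P_k$ remains true when the indices are permuted. We call this *symmetry*. For example, if $\mathcal W$ is defined over $\mathbb Q$, then
$$\mathcal F_d(\mathcal W)=\mathcal F_{d+1}(\mathcal W)\ \Longrightarrow\ \text{every element of }\mathcal F_d(\mathcal W)\text{ commutes with }L,\tag{2}$$
because $d+1$ can be exchanged with any larger index.

## III. Problem formulation

We observe $M\le n$ snapshots
$$y_k=h_k(L)\xi_k+\eta_k,\qquad h_k(\lambda)=\prod_{t=1}^{T_k}\bigl(1-\alpha^{(k)}_t\lambda\bigr).$$
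With $\eta_k=0$ this is the model of [1, Problem 3]. The times $T_k$, the rates $\alpha_t^{(k)}$ and the inputs $\xi_k$ are unknown. Since a common factor can be moved between $L$ and the rates, the target is $L/\operatorname{tr}L$.

### A. Assumptions

**Assumption 1 (Late snapshots).** The $\xi_k$ are independent $\mathrm N(0,\sigma^2I)$ vectors, and $0<\alpha_t^{(k)}<1/\lambda_n$. The quantities $L$, $\sigma$ and $M$ are fixed, while $\tau=\min_k\sum_t\alpha^{(k)}_t\to\infty$.

**Assumption 2 (Small errors).** For some $c>0$, $\|\eta_k\|=O_P(e^{-c\tau}h_k(\lambda_M))$.

In other words, the errors do not mask the $M$ slowest modes.

**Assumption 3 (Sparse generic network).** The weights are generic and $N\ge2\rho+6$.

This gives $\binom{N-\rho}{2}\ge 2N-3$, so (1) yields
$$N\ge8,\qquad |E|\le\tbinom{N-2}2.\tag{3}$$

### B. Formal problem statements

**Problem 1 (known edges).** Given $G$ and the snapshots, estimate $L/\operatorname{tr}L$.

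**Problem 2 (unknown edges).** Given only the snapshots, estimate $G$ and $L/\operatorname{tr}L$.

**Remark 1 (Related work [2], [4], [6]–[8]).** Recovery from complete or incomplete eigenbases is studied in [2], under conditions that depend on the eigenvectors themselves. The paper [4] studies identifiability of adjacency matrices from all their eigenspaces, and its sparsity-penalized commutator criterion is the closest precedent for Algorithm 1. The recent paper [6] recovers couplings between node classes from one snapshot, on a known graph driven by biases. Rigidity has been linked to sample size for Gaussian graphical models [7], [8]. Those results concern the existence of a maximum likelihood estimate, whereas ours concern consistency with $M$ fixed.

## IV. Topology inference with a known edge set

Let $\hat v_1,\dots,\hat v_M$ be obtained from $\Pi y_1,\dots,\Pi y_M$ by Gram–Schmidt orthonormalization. The next lemma is a version of the classical convergence of orthogonal iteration, with a different filter in each column.

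**Lemma 1.** *Under Assumptions 1 and 2, there is $c>0$ such that $\|\hat v_k\hat v_k^\top-P_k\|=O_P(e^{-c\tau})$ for $k\le M$.*

*Proof.* Put $a_{ik}=h_k(\lambda_i)$. For $\lambda<\lambda'$ in the spectrum, $(1-\alpha\lambda')/(1-\alpha\lambda)\le e^{-\alpha(\lambda'-\lambda)}$. Hence $a_{i+1,k}\le\delta a_{ik}$, where $\delta=e^{-c\tau}$ and $c$ is small enough for Assumption 2 as well.

Fix $j\le M$ and write $\Pi y_1,\dots,\Pi y_j$ as columns in the basis $(v_i)$. The entry in position $(i,k)$ is $a_{ik}(v_i^\top\xi_k+O_P(\delta))$ if $i\le j$, and $O_P(\delta)a_{jk}$ if $i>j$. Let $A=\max_{\pi\in S_j}\prod_ka_{\pi(k),k}$.

Every $j\times j$ minor except the top one is $O_P(\delta)A$, since each row $i>j$ can be compared with an unused row $i'\le j$. The top minor is $A(q+O_P(\delta))$. Here $q$ is a polynomial of degree $j$ in the independent Gaussians $v_i^\top\xi_k$, and its largest coefficient has modulus one. Such polynomials form a compact set and each is almost surely nonzero, so $1/q=O_P(1)$.

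Thus the projector onto the span of the first $j$ columns is $P_1+\dots+P_j+O_P(\delta)$. Subtracting consecutive projectors finishes the proof. ∎

We now study what a few eigenvectors determine. Fix $d<n$ and let $U=\operatorname{span}(v_1,\dots,v_d)$. For $k\le d$, let
$$\mathcal T_k=\{\dot v_k:\ W\in\mathcal W_G,\ \dot v_l=0\text{ for all }l\le d,\ l\ne k\}.$$
These are the directions in which $v_k$ can move while the other $d-1$ eigenvectors stay fixed. The following proposition drives both theorems of this section.

**Proposition 1.** *Let $w$ be generic, and let $\Omega_0\in\mathcal F_d$ have distinct eigenvalues $\gamma_1,\dots,\gamma_d$. Then $U^\perp\cap\ker(\Omega_0-\gamma_k)\subseteq\mathcal T_k$ for each $k\le d$.*

*Proof.* Choose $J\subseteq E$ such that restricting the weights to $J$ maps $\mathcal F_d$ bijectively onto $\mathbb R^J$. This remains true for nearby $w$. Let $\Omega=\Omega(w,u)$ be the element with restriction $u$. On $U^\perp$ the operator $L-\lambda_k$ is positive definite, and
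$$K=(L-\lambda_k)^{-1}(\Omega-\gamma_k)$$
is self-adjoint for the inner product that it defines.

First let $(w,u)$ be generic. Then $K$ is invertible, because $\det K$ is a polynomial in $u$ that equals one when $\Omega=L$. Let $\theta$ be an eigenvalue of $K$ for which the numbers $\psi_l=\gamma_l-\theta\lambda_l$, $l\le d$, are distinct. Put
$$\Psi=\Omega-\theta L,\qquad Q_l=U^\perp\cap\ker(\Psi-\psi_l),\qquad m=\sum_{l\le d}\dim Q_l.$$
The space $Q_k$ is the $\theta$-eigenspace of $K$, so $m\ge1$.

As $w$ varies with $u$ fixed, $\Psi\in\mathcal W_G$ varies analytically and has at most $n-m$ distinct eigenvalues. By Lemma 4, its derivative $D\Psi$ has a kernel of dimension at least $m+1$. For $W$ in this kernel, differentiating $\Psi v_l=\psi_lv_l$ gives $(\Psi-\psi_l)\dot v_l=\dot\psi_lv_l$. Pairing with $v_l$ shows that $\dot\psi_l=0$, so $\dot v_l\in Q_l$. We obtain a linear map
$$\ker D\Psi\to Q_1\times\dots\times Q_d,\qquad W\mapsto(\dot v_1,\dots,\dot v_d).$$

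If $W$ maps to zero, then $W\in\mathcal F_d$. Since $\dot\Psi=0$ and $\dot\Omega$ vanishes on $J$, the element $\dot\theta L+\theta W$ of $\mathcal F_d$ vanishes on $J$. It is therefore zero, and $W\in\mathbb RL$. So the map has a kernel of dimension at most one, and it is onto. In particular $Q_k\subseteq\mathcal T_k$.

Finally, keep $w$ fixed and let $\Omega(w,u)\to\Omega_0$ through generic pairs $(w,u)$. The eigenvalues $\theta$ that tend to zero eventually satisfy the distinctness condition. The sum of their eigenspaces lies in $\mathcal T_k$ and converges to $U^\perp\cap\ker(\Omega_0-\gamma_k)$. ∎

**Theorem 1 (Stresses of spectral drawings).** *For every connected $G$, generic $w$ and $d<n$, the stress space of $(v_1,\dots,v_d)$ has dimension $s_d(G)$.*

*Proof.* Let the dimension be $s$. Then $s\ge s_d(G)$, and we may assume $s\ge1$. As above, parametrize the stresses as $\Omega(w,u)$ by their weights $u\in\mathbb R^s$ on $s$ suitable edges. Take $(w,u)$ generic.

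The operator $(L-\lambda_k)^{-1}\Omega$ on $U^\perp$ is diagonalizable over $\mathbb R$. An eigenvector $q$ with eigenvalue $\theta\ne0$ satisfies $(L-\Omega/\theta)q=\lambda_kq$. Since $L-\Omega/\theta$ has the distinct eigenvalues $\lambda_1,\dots,\lambda_d$ on $U$, Proposition 1 gives $q\in\mathcal T_k$. The remaining eigenvectors, and $U$ itself, lie in $\ker\Omega$. Hence
$$\mathcal T_k+\ker\Omega=\mathcal X\qquad(k\le d).\tag{4}$$

Let $R(w,u)$ be the projector onto $\ker\Omega(w,u)$, which is locally analytic. Consider the map
$$(w,u,z_1,\dots,z_d)\mapsto\bigl(v_1(w)+Rz_1,\dots,v_d(w)+Rz_d,\ u\bigr)\in\mathcal X^d\times\mathbb R^s.$$
By (4) it is a submersion at $z=0$, so its image contains a product $O_1\times O_2$ of nonempty open sets. Every drawing in $O_1$ has stresses whose weights on the chosen edges fill $O_2$. Its stress space therefore has dimension at least $s$. Since $O_1$ is open, $s_d(G)\ge s$. ∎

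**Remark 2 (Related work [5]).** Babecki, Steinerberger and Thomas proposed a "linear algebra heuristic." In our indexing, it predicts that the first $d$ eigenpairs generically determine the weights when $|E|\le\binom N2-\binom{N-d}2$. Theorem 1 gives the exact answer for generic weights on any fixed connected graph. The weightings that share these eigenpairs form a set of dimension $s_d(G)$, so uniqueness holds if and only if $d\ge\rho$. Their inequality is Maxwell's necessary condition. It is not sufficient, as $K_4$ with a pendant path shows for $d=2$. Differentiating an equilibrium condition along a generic family, as we do above, is a technique of Connelly [11].

When the filters are unknown, the eigenvalues are not available. Two more eigenvectors replace them.

**Theorem 2 (Eigenvectors without eigenvalues).** *Under Assumption 3, $\mathcal F_{\rho+2}=\mathbb RL$.*

*Proof.* Put $d=\rho$. By Theorem 1, an element of $\mathcal F_d$ is determined by $\gamma_1,\dots,\gamma_d$. In particular $\dim\mathcal F_d\le d$. Suppose that $\dim\mathcal F_{d+2}\ge2$.

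If $d\le2$, then $\mathcal F_d=\mathcal F_{d+1}$. By (2), a space of dimension at least two in $\mathcal W_G$ commutes with $L$. This contradicts Lemma 3(a), which applies by (3).

So let $d\ge3$. For $k<l\le d+2$, consider the hyperplanes
$$\Gamma_{kl}=\{\Omega\in\mathcal F_{d+2}:\gamma_k=\gamma_l\}.$$
They are proper because they do not contain $L$. Since $d+2\ge5$, the group $S_{d+2}$ acts primitively on pairs. By symmetry, the hyperplanes are all equal or all distinct.

If they are all equal, some $\Omega\in\mathcal W_G$ has $\gamma_1=\dots=\gamma_{d+2}=1$. It is the only solution in $\mathcal W_G$ of $\Omega v_k=v_k$ for $k\le d$. So these $d$ equations imply the one for $k=d+1$, and by symmetry they imply it for every $k$. Then $\Omega=\Pi$ and $G$ is complete, contrary to (3).

If they are all distinct, choose $\Omega\in\Gamma_{d+1,d+2}$ outside the other hyperplanes. Apply Proposition 1 to the first $d+1$ eigenvectors. It gives $v_{d+2}\in\mathcal T_{d+1}$. By symmetry, $v_l\in\mathcal T_{d+1}$ for every $l\ge d+2$. But $\mathcal T_{d+1}$ is the image of $\mathcal F_d$ under $W\mapsto\dot v_{d+1}$, and this map has kernel $\mathcal F_{d+1}$. Thus
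$$n-d-1\le\dim\mathcal F_d-\dim\mathcal F_{d+1}\le d-2,$$
contrary to Assumption 3. ∎

### A. Solution to Problem 1: Least squares

Define
$$\hat L=\arg\min\Bigl\{\sum_{k=1}^M\|(I-\hat v_k\hat v_k^\top)\Omega\hat v_k\|^2:\ \Omega\in\mathcal W_G,\ \operatorname{tr}\Omega=1\Bigr\}.\tag{5}$$

**Corollary 1.** *Suppose that Assumptions 1–3 hold and that $\mathcal F_M=\mathbb RL$, as is the case for $M\ge\rho+2$. Then $\|\hat L-L/\operatorname{tr}L\|=O_P(e^{-c\tau})$ for some $c>0$.*

*Proof.* At the true eigenvectors, the quadratic form in (5) has kernel $\mathbb RL$. It is therefore positive definite on the traceless elements of $\mathcal W_G$. The minimizer depends smoothly on the projectors nearby, and Lemma 1 applies. ∎

## V. Topology inference with an unknown edge set

Call a node *universal* if it is adjacent to all the others. We first rule out a second graph with the same number of edges and the same full eigenbasis.

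**Proposition 2.** *Let $G$ and $H$ be connected graphs on the same nodes, with equally many edges and satisfying (3). Suppose that a generic Laplacian on $G$ commutes with a generic Laplacian on $H$. If $G$ has no universal node, then $G=H$.*

*Proof.* Commuting with some nonzero element of $\mathcal W_H$ is a polynomial condition over $\mathbb Q$. It therefore holds for every element of $\mathcal W_G$. The same is true with $G$ and $H$ exchanged. We apply this to two degenerate weightings.

*Contracting an edge.* Let $e=xy$ be an edge of $G$ but not of $H$, and let $L\in\mathcal W_G$ be generic. For each $s$, choose $L'_s\in\mathcal W_H$ of unit norm that commutes with $L+sb_eb_e^\top$. Let $L'$ be a limit point as $s\to\infty$. Then $L'$ commutes with $b_eb_e^\top$, so its weights satisfy $w'_{xi}=w'_{yi}$ for all $i\ne x,y$.

Let $P$ be the projector onto $\mathcal X\cap b_e^\perp$. Since $Pb_e=0$, we have $P[L,L'_s]P=0$. Since $L'$ commutes with $P$, it follows that $PLP$ commutes with $PL'P$.

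Up to sign, the vectors $Pb_f$, $f\ne e$, correspond to pairs of nodes after $x$ and $y$ are merged. Two of them are orthogonal exactly when the pairs are disjoint. Their outer products form a basis of the symmetric operators on $\mathcal X\cap b_e^\perp$, and the identity involves all of them. In this basis, $PLP$ is generic on the simple graph $G/e$. The operator $PL'P$ is nonzero and is supported on the graph $H_e$, obtained from $H$ by replacing $x$ and $y$ with one node joined to their common neighbors.

Lemma 3(b) shows that $H_e$ is connected and has at least as many edges as $G/e$. Counting edges gives
$$|N_H(x)\cup N_H(y)|\le1+|N_G(x)\cap N_G(y)|.\tag{6}$$
The same argument applies with $G$ and $H$ exchanged.

*Deleting a node.* Keep $e=xy$ as above. The graph $H-x$ is connected, because it contains a spanning copy of $H_e$. Take generic positive weights on $H-x$ and give the edges at $x$ weight zero. On $\mathbb R^N$, the resulting Laplacian has kernel $\operatorname{span}(\mathbf 1,\mathbf 1_x)$.

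A nonzero $\Omega\in\mathcal W_G$ commuting with it preserves this kernel, so $\Omega\mathbf 1_x$ is constant away from $x$. As $x$ is not universal in $G$, that constant is zero. Hence $\Omega\in\mathcal W_{G-x}$. Lemma 3(b) gives $|E(G-x)|\ge|E(H-x)|$, that is, $\deg_Gx\le\deg_Hx$.

*Comparing neighborhoods.* The last inequality is trivial when all $G$-edges at $x$ belong to $H$, so it holds at every node. The degree sums agree, and hence all degrees agree.

Suppose that $G\ne H$. Then there are edges $xy\in G\setminus H$ and $xz\in H\setminus G$. The left side of (6) is at least each of $\deg x$ and $\deg y$, and the right side is at most each of them. Equality holds throughout, so $N_H(x)=N_H(y)$. The exchanged inequality for $xz$ similarly gives $1+|N_H(x)\cap N_H(z)|=\deg z$. Thus $N_H(z)\setminus\{x\}\subseteq N_H(x)$.

Now $z\in N_H(x)=N_H(y)$, so $y\in N_H(z)\setminus\{x\}\subseteq N_H(x)$. This contradicts $xy\notin H$. ∎

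One extra eigenvector reduces the search over graphs to this situation.

**Theorem 3 (Uniqueness of the edge set).** *Suppose that Assumption 3 holds, $G$ has no universal node, and $\mathcal F_{M-1}=\mathbb RL$. Then there is $\epsilon_0>0$ with the following property. Any connected, positively weighted graph with at most $|E|$ edges and simple Laplacian spectrum, whose first $M$ eigenprojectors are within $\epsilon_0$ of $P_1,\dots,P_M$, has edge set $E$.*

*Proof.* For a connected graph $H$ with at most $|E|$ edges, let $Z_H$ be the set of tuples of first $M$ eigenprojectors arising from positive weights with simple spectrum. It is semialgebraic over $\mathbb Q$. By scale invariance, its dimension is at most $|E(H)|-1$. There are finitely many graphs, so it suffices to show that $(P_1,\dots,P_M)\in\overline{Z_H}$ implies $H=G$.

Since $\mathcal F_{M-1}=\mathbb RL$, the matrix $L/\operatorname{tr}L$ is rational in $P_1,\dots,P_{M-1}$. These projectors therefore have transcendence degree at least $|E|-1$. So $(P_1,\dots,P_M)$ cannot lie in $\overline{Z_H}\setminus Z_H$, and it arises from a Laplacian $L'$ on $H$. The projectors are algebraic over the ratios of the weights of $L'$. Hence $|E(H)|=|E|$, and after rescaling $L'$ has generic weights.

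Near these weights, the map to the first $M-1$ projectors has constant rank $|E|-\dim\mathcal F_{M-1}(\mathcal W_H)$. Its image on a small rational ball has that dimension and contains a point of transcendence degree at least $|E|-1$. Consequently
$$\mathcal F_{M-1}(\mathcal W_H)=\mathbb RL'=\mathcal F_M(\mathcal W_H).$$
By (2), $L'$ commutes with $L$. Proposition 2 gives $H=G$. ∎

### A. Solution to Problem 2: Select the sparsest graph

**Algorithm 1.** *Input:* $y_1,\dots,y_M$.

1. Orthonormalize $\Pi y_1,\dots,\Pi y_M$ to obtain $\hat v_1,\dots,\hat v_M$.
2. Set $\epsilon=1/(1+|\log\max_k\|\Pi y_k\||)$.
3. Consider the connected, positively weighted graphs with simple Laplacian spectrum whose $k$th eigenprojector is within $\epsilon$ of $\hat v_k\hat v_k^\top$ for all $k\le M$. Let $\hat G$ be one with the fewest edges.
4. Solve (5) on $\hat G$, and return $\hat G$ and $\hat L$.

**Theorem 4 (Recovery from late snapshots).** *Suppose that Assumptions 1–3 hold, $G$ has no universal node, and $M\ge\rho+3$. Then, for some $c>0$,*
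$$\mathbb P(\hat G=G)\to1,\qquad \|\hat L-L/\operatorname{tr}L\|=O_P(e^{-c\tau}).$$

*Proof.* The ratio $\|\Pi y_k\|/h_k(\lambda_1)$ and its reciprocal are $O_P(1)$. With $\tau_k=\sum_t\alpha_t^{(k)}$,
$$\lambda_1\tau_k\le-\log h_k(\lambda_1)\le\frac{\lambda_1\tau_k}{1-\lambda_1/\lambda_n}.$$
Thus $\epsilon$ is of order $1/\tau$ in probability. By Lemma 1, the true network is feasible in step 3 with probability tending to one.

On that event, the selected network has at most $|E|$ edges, and its projectors are within $2\epsilon$ of the true ones. Theorem 2 gives $\mathcal F_{M-1}=\mathbb RL$, so Theorem 3 gives $\hat G=G$ once $2\epsilon\le\epsilon_0$. Corollary 1 finishes the proof. ∎

**Remark 3 (Trees and stars).** The proof uses $M\ge\rho+3$ only to obtain $\mathcal F_{M-1}=\mathbb RL$. For a tree, $\mathcal F_1=\mathbb RL$ by Theorem 1. Hence two snapshots suffice for every tree on at least eight nodes other than a star.

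Proposition 2 does fail for stars. A star has $L^\dagger=\Pi\operatorname{diag}(r)\Pi$, where $r$ is zero at the center and $r_i=1/w_i$ at leaf $i$. Replacing $r$ by $\max_ir_i-r$ gives a star with another center and the same eigenvectors, in reverse order.

## VI. Lower bounds

In this section $G$ and $\sigma$ are known, and all snapshots have a known constant rate $\alpha$ and a known time $T\to\infty$. Recovering $L/\operatorname{tr}L$ is then equivalent to recovering $L$, because $\|\Pi y_1\|^{1/T}\to1-\alpha\lambda_1$. We consider weights with $\alpha\lambda_n<1$.

**Theorem 5.** *Let $G$ be connected and $M\le n$.*

*(a) If $M<\rho$, there is no set of weights of positive measure on which an estimator is consistent for all errors satisfying Assumption 2.*

*(b) If $|E|>MN-\binom{M+1}2$, there is no such set even for exact data.*

*Proof.* (a) Since $M<\rho$, the drawing $(v_1,\dots,v_M)$ has a nonzero stress. Near a generic $w$, the map to the first $M$ eigenpairs therefore has constant rank and fibers of positive dimension. If $L$ and $L'$ lie in one fiber, then for some $c>0$,
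$$\|(I-\alpha L')^T\xi-(I-\alpha L)^T\xi\|=O_P\bigl(e^{-cT}(1-\alpha\lambda_M)^T\bigr).$$
Exact data from $L'$ are thus admissible data from $L$. An estimator can be consistent in the stated sense at no more than one point of each fiber, and Fubini's theorem applies.

(b) Put $\Xi=[\xi_1,\dots,\xi_M]$, $Y=\Pi(I-\alpha L(w))^T\Xi$ and $F_T(w)=YY^\top$. The mean of each snapshot is independent of $Y$, and its law does not depend on $w$. The law of $Y$ is invariant under right multiplication by orthogonal matrices. So the data can be simulated from $F_T(w)$ and auxiliary randomness that does not depend on $w$.

Suppose that an estimator is consistent on a set of positive measure. Pass to a subsequence converging almost everywhere, fix $\Xi$ and the auxiliary randomness, and apply Egorov's theorem. We obtain maps $\psi_T$ such that $\psi_T(F_T(w))\to w$ uniformly on a set $S$ of positive measure. We may take $S$ inside a ball on which the spectrum is simple.

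The Jacobian of $F_T$ has rank at most $Mn-\binom M2=MN-\binom{M+1}2<|E|$. Its entries are finite sums
$$\sum_ja_j(w)\,T^{r_j}\mu_j(w)^T,$$
with analytic $a_j$ and positive analytic $\mu_j$. Apply Cramer's rule to a largest minor that is not identically zero. This gives a nonzero vector field $X_T$ of the same form with $DF_T\,X_T=0$.

Group its terms so that the pairs $(r_j,\mu_j)$ are distinct and no $a_j$ vanishes identically. At almost every $w_0$, distinct functions $\mu_j$ take distinct values and all $a_j(w_0)$ are nonzero. After division by its dominant factor $T^r\mu^T$, the field converges in $C^1$ near $w_0$ to a nonvanishing field.

Choose such a $w_0$ that is also a density point of $S$. Take a small ball around it, and flow along the normalized fields for a time that is a small fraction of its radius. For large $T$, these flows preserve $F_T$, have Jacobian near one, stay in the doubled ball, and move every point by at least a fixed positive distance. By density, each carries some point of $S$ to another point of $S$. This contradicts the uniform convergence on $S$. ∎

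For example, take a planar triangulation with at least 12 nodes and no universal node. It has $3N-6$ edges and $\rho=3$. Six snapshots suffice with nothing known. Two do not suffice with exact data and everything but the weights known. More generally, part (b) covers every $M<\rho$ whenever $G$ is generically rigid in dimension $\rho-1$.

## VII. Conclusions

Under the hypotheses of Theorem 4, the number of late snapshots needed for stable recovery lies between $\rho$ and $\rho+3$. Not knowing the edges, the times and the rates therefore costs at most three snapshots.

The results are asymptotic for a fixed network, and they require measurement errors smaller than the $M$th mode. Step 3 of Algorithm 1 is a combinatorial search, for which we claim no efficient implementation. Three questions remain open: (i) the exact threshold between $\rho$ and $\rho+3$; (ii) the threshold for exact data when Maxwell's count is smaller than $\rho$; and (iii) whether the order of the eigenvectors, which distinguishes the two stars in Remark 3, removes the need to exclude universal nodes.

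## Appendix A: Generic eigenvectors

Let $\{b_e\}$ now be any finite family of nonzero rational vectors, spanning a space of dimension $n$. Call it *connected* if it cannot be split into two nonempty, mutually orthogonal parts. The edge vectors of a connected graph form such a family. Put $\mathcal W=\operatorname{span}\{b_eb_e^\top\}$, and let $L=\sum_e w_eb_eb_e^\top$ with $w$ generic.

Generic simplicity of the Laplacian spectrum is proved in [12]. The use of the Galois group to transfer properties between eigenvectors appears in [13].

**Lemma 2.** *For a connected family, the characteristic polynomial $\chi(x)$ of $L$ has Galois group $S_n$ over $\mathbb Q(w)$.*

*Proof.* The polynomial $\chi$ is homogeneous in $(x,w)$, monic in $x$, and of degree one in each $w_e$. In a nontrivial factorization into monic factors $\chi_1\chi_2$, each $w_e$ occurs in exactly one factor. Both factors contain some $w_e$, since $\det L\ne0$.

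If $w_e$ and $w_f$ occur in different factors, the coefficient of $x^{n-2}w_ew_f$ is $\|b_e\|^2\|b_f\|^2$. By Cauchy–Binet it is also $\|b_e\|^2\|b_f\|^2-(b_e^\top b_f)^2$. This would split the family into orthogonal parts. So $\chi$ is irreducible and its group is transitive.

For $n\ge2$, grow a connected subfamily one vector at a time until it has rank $n-1$. Setting the other weights to zero gives a separable polynomial $x\tilde\chi(x)$, whose group is $S_{n-1}$ by induction. The group of a separable specialization embeds, as a permutation group, in the original group. A transitive subgroup of $S_n$ containing $S_{n-1}$ is $S_n$. ∎

**Lemma 3.** *Suppose that the family is connected, $n\ge5$, $I\notin\mathcal W$ and $\dim\mathcal W\le\binom n2$.*

*(a) The elements of $\mathcal W$ that commute with $L$ are its multiples.*

*(b) Let $\mathcal W'$ be a space of symmetric operators defined over $\mathbb Q$, with $I\notin\mathcal W'$. If a nonzero element of $\mathcal W'$ commutes with $L$, then $\mathcal W'$ contains an invertible element and $\dim\mathcal W'\ge\dim\mathcal W$.*

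*Proof.* (a) It suffices to consider a commuting element $\Omega(w)\in\mathcal W$ that is rational in $w$. Differentiate $[L,\Omega]=0$ in the direction $W\in\mathcal W$. In the eigenbasis this gives
$$\dot\Omega_{kl}=m_{kl}W_{kl},\qquad m_{kl}=\frac{\gamma_k-\gamma_l}{\lambda_k-\lambda_l}\quad(k<l).$$
Thus the space $\mathcal W_{\rm off}\subseteq\mathbb R^{\binom n2}$ of off-diagonal parts is invariant under entrywise multiplication by $(m_{kl})$. By symmetry and primitivity on pairs, the $m_{kl}$ are all distinct or all equal.

If they are distinct, $\mathcal W_{\rm off}$ is a coordinate subspace. By symmetry every $v_k^\top b_e$ is nonzero, so $\mathcal W_{\rm off}$ is the whole space. This is impossible, because $L$ is diagonal and hence $\dim\mathcal W_{\rm off}\le\dim\mathcal W-1$. So all the $m_{kl}$ equal some $m$. Then $\Omega-mL\in\mathcal W$ is a multiple of $I$, and must be zero.

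(b) Choose a nonzero commuting $L'\in\mathcal W'$ with entries in $\mathbb Q(w)$. Its eigenvalues are permuted by $S_n$ and are not all equal. They are therefore distinct and nonzero. Hence the $P_k$ are algebraic over the ratios of the entries of $L'$, and have transcendence degree at most $\dim\mathcal W'-1$. By (a), they determine $L/\operatorname{tr}L$ rationally, so this degree is at least $\dim\mathcal W-1$. ∎

## Appendix B: Repeated eigenvalues

The finiteness argument below is the one used for inverse eigenvalue problems by Friedland [14].

**Lemma 4.** *Let $G$ be connected and $m\ge1$. The set of $w\in\mathbb R^E$ for which $L(w)$ has at most $n-m$ distinct eigenvalues on $\mathcal X$ has dimension at most $|E|-m-1$.*

*Proof.* Let $a_1,\dots,a_n$ be a real basis, and let $u\in\mathbb C^n$ have support $F$. By Cauchy–Binet, $\sum_e u_ea_ea_e^\top$ has exactly $|F|$ nonzero eigenvalues, counted with multiplicity. In particular, the coefficients of its characteristic polynomial are homogeneous polynomials in $u$ whose only common zero is $u=0$. They therefore define a finite, hence proper, map.

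Fix a spanning tree of $G$. Let $\Theta:\mathbb C^E\to\mathbb C^E$ send $w$ to the $n$ coefficients of the characteristic polynomial together with the weights outside the tree. By the preceding observation $\Theta$ is finite, so it is Zariski closed and preserves dimensions.

Suppose that the lemma fails. Then the real weights with some fixed multiplicities $\mu_1\ge\dots\ge\mu_s$ form a set of dimension at least $|E|-m$, where $s\le n-m$ and $\mu_1\ge2$. Let $C$ be its complex Zariski closure. The set $\Theta(C)$ lies in the irreducible variety
$$\Bigl\{\prod_{i=1}^s(x-\theta_i)^{\mu_i}\Bigr\}\times\mathbb C^{|E|-n},$$
whose dimension is at most $|E|-m$. So $\Theta(C)$ is this whole variety. Moreover, $I,L,\dots,L^s$ are linearly dependent throughout $C$. Hence, for any distinct $\theta_1,\dots,\theta_s$, there are complex weights supported on the tree for which $L$ is diagonalizable with these eigenvalues and multiplicities.

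Take $\theta_1=1$ and let the other $\theta_i$ tend to infinity. Let $(c_e)$ be the basis of $\mathcal X$ dual to the tree vectors $(b_e)$. Then $L^{-1}=\sum_e w_e^{-1}c_ec_e^\top$. By properness, a subsequence converges to some $R=\sum_e u_ec_ec_e^\top$. This limit has characteristic polynomial $(x-1)^{\mu_1}x^{n-\mu_1}$, and $\dim\ker(R-I)\ge\mu_1$.

The support $F$ of $u$ thus has size $\mu_1\ge2$, and $R$ is the identity on $\operatorname{span}\{c_e:e\in F\}$. The equation $Rc_f=c_f$ forces $c_e^\top c_f=0$ for distinct $e,f\in F$.

However, $c_e=\pm\Pi\mathbf 1_A$ and $c_f=\pm\Pi\mathbf 1_B$, where $A$ and $B$ are sides of the two tree edges and can be chosen disjoint. So $|c_e^\top c_f|=|A||B|/N\ne0$, a contradiction. ∎
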